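# Spectral Gaps Limit the Training-Time Benefit of Depth in Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling laws are usually derived for tasks whose spectrum is an exact power law. For such tasks with exponent $p<1$, gradient flow on a linear network of depth $L$ was recently shown to have loss exponent $pL/[1+p(L-1)]$, in contrast to an earlier prediction of $2p/(1+p)$ at every depth. We ask whether this gain comes from the difficulty of the task or from its having weight at every spectral scale. To answer, we analyze general covariances and targets. Under vanishing initialization, the loss and predictor norm at predictor-norm time $\tau$ always lie between those of the shallow model at times $\tau$ and $L\tau$. A dimension-free comparison also holds under standard random initialization. It implies that the worst-case exponent under a source condition is exactly $2p/(1+p)$ for every $L\ge2$: a third layer removes a logarithm, and further layers change only constants. Deleting a band of coefficients from a power-law target slows deeper networks polynomially and produces every intermediate exponent. For polynomial features in dimension $D$ and $L\ge3$, passing from degree $j$ of the target to its next degree $k$ takes time of order $D^{(k-j)/2+j/L}$. Thus a linear network on fixed features exhibits a staircase effect.

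## 1 Introduction

Theories of neural scaling often summarize a learning task by one exponent. For linear regression this summary is a guarantee. If the target has energy $O(\mu^p)$ on covariance eigenvalues below $\mu$, then gradient flow has loss $O(t^{-p})$, and shrinking any target coefficient only lowers the loss. An exact power law is therefore the slowest task in its class, which justifies studying it alone.

Depth changes the exponent. For difficult tasks, with $p<1$, Bordelon et al. (2025) obtained the exponent $2p/(1+p)$ in a two-layer model, and Bordelon and Pehlevan (2025) predicted the same value for deeper linear networks. Watanabe, Karakida and Teramae (2026) then proved that the exponent is $pL/[1+p(L-1)]$, which increases with the depth $L$. The gain arises because the predictor norm grows during training and speeds up the dynamics.

All three works use exact power laws. Such a target is difficult, but it also has no gaps: at every stage it offers a component that can be learned next and that enlarges the predictor. Which property does depth exploit? In particular, is the power law still the slowest task in its class?

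We show that two layers exploit difficulty, whereas the additional gain from deeper networks depends on the intermediate scales. We prove three groups of results.

- **The shallow model determines the deep learning curve.** Under vanishing initialization we prove a two-sided comparison for every task, with no multiplicative constants (Theorem 4.1). We prove a dimension-free counterpart for random initialization up to the standard scale (Theorem 4.3).
- **The worst-case exponent stops improving at depth two.** Under a source condition it is $2p/(1+p)$ for all $L\ge2$ (Theorem 5.1). A gap in the target reduces the effective depth continuously from $L$ to $2$ (Theorem 5.2).
- **Depth three introduces a staircase effect.** With polynomial features, low-degree terms accelerate the learning of high-degree terms when $L\ge3$. We find the exponent of every plateau length, and the exact constant after the first plateau (Theorem 6.1).

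## 2 Related Work

**Scaling Laws and Spectral Learning Curves.** Classical rates hold uniformly over classes of targets defined by source conditions (Caponnetto and De Vito, 2007). The closest work to ours, Watanabe et al. (2026), instead treats a target whose coefficients are exact powers. It covers all $p>0$ under small initialization and $p<1$ under standard initialization. We adopt its model, its time reparameterization and its algebraic estimates on the preconditioner. Its norm and loss estimates use the power law, and we replace them by arguments valid for general spectra. Our results agree with theirs on their tasks. They also show that the exponent of Bordelon and Pehlevan (2025) has a rigorous meaning at every depth, as a worst-case rate.

**Deep Linear Networks and Stagewise Learning.** The end-to-end equation for balanced networks is due to Arora et al. (2018). Azulay et al. (2021) used a time change to express the two-layer equation as a mirror flow and identify its limit. We compare entire learning curves, in the spirit of the comparison between gradient flow and ridge regression by Ali et al. (2019). The single-crossing inequality used for this purpose is classical (Karlin and Novikoff, 1963).

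Plateaus in linear networks are well known when small initialization causes components to be learned one at a time (Saxe et al., 2014; Gissin et al., 2020). The plateaus studied here occur with one output and standard initialization. Kernel gradient flow learns polynomial degrees in order, on time scales set by the degree alone (Ghosh et al., 2022). Nonlinear networks can use low-degree terms to reach higher ones, as quantified by the staircase property and leap complexity (Abbe et al., 2021, 2023). Section 6 gives a counterpart caused only by norm growth.

## 3 Problem Setup

**Notation.** We fix $L\ge2$ and put $m=L-1$. The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $L$, on the constant $A$ below, and on parameters declared fixed. Primes denote derivatives in the time $\tau$ defined in (1).

**Data distribution.** A task consists of a second-moment matrix $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)\succ0$ and a target $\beta\ne0$. Its loss, negative gradient and spectral tail are
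$$\mathcal L(\theta)=\tfrac12\|\Sigma^{1/2}(\beta-\theta)\|^2,\qquad g=\Sigma(\beta-\theta),\qquad Q(\mu)=\tfrac12\sum_{\lambda_i\le\mu}\lambda_i\beta_i^2 .$$
The spectral projectors of $\Sigma$ are $P_{\le\mu}$ and $P_{>\mu}$.

**Model.** The predictor is $\theta=(W_L\cdots W_1)^\top$, where $W_k\in\mathbb R^{n_k\times n_{k-1}}$, $n_0=d$ and $n_L=1$. We write $r=\|\theta\|=\sigma^L$, and $P_\theta$ for the orthogonal projector onto the line spanned by $\theta$. Our reference is the shallow model trained from zero:
$$\vartheta(\tau)=(I-e^{-\tau\Sigma})\beta,\qquad \rho(\tau)=\|\vartheta(\tau)\|,\qquad \ell(\tau)=\mathcal L(\vartheta(\tau)).$$

**Training algorithm and initialization.** The layers follow $dW_k/dt=-\nabla_{W_k}\mathcal L$. The predictor-norm time is
$$\tau(t)=\int_0^t\sigma(v)^{2m}\,dv,\tag{1}$$
and $\theta(\tau)$, $r(\tau)$ and $\mathcal L(\tau)$ denote values at that time. Let $T_L(\epsilon)$ be the first training time $t$ at which the loss is at most $\epsilon$. Let $T_1(\epsilon)$ be the corresponding time for $\vartheta$.

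**Assumption 3.1.** There are a constant $A\ge1$ and a scale $0<s\le1$ such that:

1. $\|\Sigma\|_{\rm op}\le A$, $\ \beta^\top\Sigma\beta\le A$ and $\|\Sigma\beta\|\ge1/A$.
2. $\max_k\|W_k(0)\|_{\rm op}\le As$, $\ \|\theta(0)\|\ge s^L/A$ and $\|\Sigma^{1/2}\theta(0)\|\le\eta s^L$.

Here $\eta=\eta(L,A)\in(0,1)$ is a small constant fixed in Appendix C.

Part 1 normalizes the task and requires a gradient of order one at the origin. For part 2, take widths $n_k\asymp d$ for $k<L$ and independent entries $(W_k(0))_{ij}\sim\mathcal N(0,s^2/n_{k-1})$. For large $A$, the first two bounds hold with probability $1-Ce^{-cd}$ (Watanabe et al., 2026, Lemma A.5). Since $\mathbb E\|\Sigma^{1/2}\theta(0)\|^2=s^{2L}\operatorname{tr}\Sigma/d$, the third fails with probability at most $\operatorname{tr}\Sigma/(\eta^2d)$. Gaussian initialization therefore satisfies part 2 with high probability whenever $\operatorname{tr}\Sigma=o(d)$, on an event that does not depend on $\beta$. Standard initialization is $s=1$.

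## 4 Training-Time Scaling for General Tasks

**Overview of the analysis.** By (1), training time is the integral of $r^{-2m/L}$ over $\tau$. It therefore suffices to locate the norm and the loss as functions of $\tau$. We do this first in the limit $s\to0$ and then for all $s\le1$.

### 4.1 Vanishing Initialization

A *vanishing-initialization trajectory* is a continuous curve with $\theta(0)=0$ that is nonzero for $\tau>0$ and there solves
$$\theta'=(I+mP_\theta)\,g.\tag{2}$$
These curves arise as limits of the network dynamics when the initial weights are scaled to zero (Corollary C.1).

The matrix in (2) lies between $I$ and $LI$, which suggests a speed between one and $L$ times that of the shallow model. However, it need not commute with $\Sigma$, and individual coordinates can overshoot their targets. We show that exactly the modes above one spectral threshold overshoot, and that this is enough to compare the norm and the loss.

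**Theorem 4.1 (Comparison with the shallow model).** *For every task, every vanishing-initialization trajectory and every $\tau\ge0$,*
$$\rho(\tau)\le r(\tau)\le\rho(L\tau),\qquad \ell(L\tau)\le\mathcal L(\tau)\le\ell(\tau).$$

The factor $L$ cannot be lowered, because $\theta(\tau)=\vartheta(L\tau)$ when $\beta$ is an eigenvector of $\Sigma$.

Escape from the origin takes infinite training time in this limit. We therefore let $\bar T_L(\epsilon)$ be the training time from $\tau=1$ until the loss equals $\epsilon$.

**Corollary 4.2 (Training time).** *If $T_1(\epsilon)\ge L$, then*
$$\frac1L\int_L^{T_1(\epsilon)}\rho(v)^{-2m/L}\,dv\ \le\ \bar T_L(\epsilon)\ \le\ \int_1^{T_1(\epsilon)}\rho(v)^{-2m/L}\,dv .$$
*If $L\ge3$, part 1 of Assumption 3.1 holds, and $T_1(2\epsilon)\ge2L$, then*
$$T_1(2\epsilon)^{1/L}\ \lesssim\ \bar T_L(2\epsilon)\ \lesssim\ \bigl(T_1(\epsilon)/\epsilon\bigr)^{1/2}.$$

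Both results are proved in Appendix B. At fixed accuracy, depth thus always achieves the square root of the shallow training time and never improves on its $L$th root.

### 4.2 Random Initialization

At positive scale, the layers are unbalanced and (2) is only approximate. We control the fast modes by convexity of the loss, and the slow modes by the displacement of the first layer.

**Theorem 4.3 (Comparison at positive scale).** *Under Assumption 3.1, for all $\tau>0$,*
$$r(\tau)\asymp s^L+\rho(\tau),\qquad |\mathcal L(\tau)-\ell(\tau)|\lesssim\frac{(s^L+\rho(\tau))^2}{\tau},$$
*and consequently*
$$t(\tau)\asymp\int_0^\tau\bigl(s^L+\rho(v)\bigr)^{-2m/L}\,dv .$$

The proof is in Appendix C. The constants do not depend on the dimension, the widths, the scale $s$ or the shape of the spectrum, and there is no upper limit on $\tau$.

## 5 Worst-Case Scaling and Spectral Gaps for Difficult Tasks

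Suppose the network has fitted a part of the target of norm $R$, and the rest lies at much smaller eigenvalues and exerts a gradient of size $\chi$. Then $\rho(v)\asymp R+\chi v$ across the gap. For $\chi\tau\ge R$, direct integration gives
$$\int_0^\tau(R+\chi v)^{-2m/L}\,dv\asymp\frac1\chi\times\begin{cases}\log(1+\chi\tau/R),&L=2,\\ R^{-(1-2/L)},&L\ge3.\end{cases}\tag{3}$$
For $L\ge3$, the integral is dominated by the period in which the norm is still of order $R$. Additional layers can therefore use only the norm that was accumulated before the gap.

In this section we fix $0<p<1$ and impose Assumption 3.1 with $s=1$.

**Theorem 5.1 (Worst-case training time).** *Suppose the source condition $Q(\mu)\le A\mu^p$ holds for all $\mu>0$. Then, for $0<\epsilon\le1/2$,*
$$T_L(\epsilon)\lesssim\epsilon^{-(1+p)/(2p)}\times\begin{cases}\log(1/\epsilon),&L=2,\\ 1,&L\ge3.\end{cases}$$
*Both bounds are sharp. Fix $a>0$ and a sufficiently large $A$. For every small $\epsilon$ and all sufficiently large $d$, some such task with $\lambda_i=i^{-a}$ satisfies the reverse inequality.*

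Sharpness is the case $n=1$ of the next result.

**Theorem 5.2 (Power law with a gap).** *Fix $a>0$. For integers $1\le n\le N$, let*
$$\lambda_i=i^{-a},\qquad \lambda_i\beta_i^2=\begin{cases}0,&n<i<N,\\ i^{-1-ap},&\text{otherwise.}\end{cases}$$
*There are constants $M,c_*>0$ such that, for $d\ge2MN$ and $\epsilon=c_*N^{-ap}$,*
$$T_L(\epsilon)\asymp N^{a(1+p)/2}\times\begin{cases}1+\log(N/n),&L=2,\\ n^{-a(1-p)(1/2-1/L)},&L\ge3.\end{cases}$$

The proofs are in Appendix D. For $L\ge3$ and $n\asymp N^\zeta$ with $0\le\zeta\le1$, the relation between accuracy and time becomes
$$\epsilon\asymp T_L(\epsilon)^{-pL_{\rm eff}/[1+p(L_{\rm eff}-1)]},\qquad \frac1{L_{\rm eff}}=\frac\zeta L+\frac{1-\zeta}2 .$$
The endpoint $\zeta=1$ is the exponent of Watanabe et al. (2026), and $\zeta=0$ is that of Bordelon and Pehlevan (2025). Deleting coefficients lowers the shallow loss at every time, yet it slows every network with $L\ge3$ by a power of $N/n$.

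## 6 Staircase Learning with Polynomial Features

Gaps occur naturally in high-dimensional kernel regression. Fix $K\ge1$, let $\xi$ be uniform on $\{\pm1\}^D$, and give the network the features
$$x_S=D^{-|S|/2}\prod_{i\in S}\xi_i,\qquad S\subseteq\{1,\dots,D\},\quad |S|\le K .$$
Degree $k$ has eigenvalue $D^{-k}$, and $\operatorname{tr}\Sigma\le e$.

Fix degrees $0=k_0<k_1<\dots<k_J\le K$ and numbers $y_0,\dots,y_J>0$. The target is $\sum_jf_j$, where $f_j$ is any homogeneous multilinear polynomial of degree $k_j$ with $L^2$ norm $y_j$. The loss that remains after fitting $f_0,\dots,f_j$ is $E_j=\frac12\sum_{i>j}y_i^2$. For $1\le j\le J$, fix $\epsilon_j\in(E_j,E_{j-1})$ and let $t_j=T_L(\epsilon_j)$. Put $t_0=0$ and
$$e_j=\frac{k_j-k_{j-1}}2+\frac{k_{j-1}}L .$$

**Theorem 6.1 (Plateau lengths).** *Under standard Gaussian initialization, with probability tending to one as $D\to\infty$,*
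$$t_j-t_{j-1}\asymp\begin{cases}D^{k_j/2}\log D,&L=2,\\ D^{e_j},&L\ge3.\end{cases}$$
*For $L\ge3$ and $j\ge2$, with $\mathrm B$ the beta function,*
$$\frac{t_j-t_{j-1}}{D^{e_j}}\longrightarrow\frac{\mathrm B\bigl(\frac12-\frac1L,\frac12\bigr)}{4\,y_j\,y_{j-1}^{\,1-2/L}}\qquad\text{in probability.}$$

The proof is in Appendix E. The limit does not depend on $\epsilon_j$, so each of these drops in the loss takes a vanishing fraction of the preceding plateau. For $k\ge2$, the time needed to learn the top-degree term has the following order.

| Target | Shallow | $L=2$ | $L\ge3$ |
|---|---|---|---|
| $1+\xi_1\cdots\xi_k$ | $D^k$ | $D^{k/2}\log D$ | $D^{k/2}$ |
| $1+\xi_1+\xi_1\xi_2+\dots+\xi_1\cdots\xi_k$ | $D^k$ | $D^{k/2}\log D$ | $D^{1/2+(k-1)/L}$ |

As $L$ grows, the total exponent $\max_je_j$ tends to half the largest jump between consecutive degrees. For nested monomials this jump is the leap of Abbe et al. (2023). The mechanism differs from theirs, since here a lower-degree term helps even if it shares no variable with the higher one.

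## 7 Conclusion

In predictor-norm time, a deep linear network follows the shallow learning curve on general tasks, and its training time is an explicit integral of the shallow predictor norm. This integral separates two effects of depth. A second layer improves the guaranteed exponent over a whole class of difficult tasks. Further layers improve it only when the target has weight at intermediate scales. Exact power laws, which are the slowest tasks for a shallow model, therefore overstate what deeper networks guarantee.

The results concern one output and population gradient flow, and they make no claim about iteration counts or sample sizes. At positive initialization scale, our loss estimate is additive and does not resolve decay faster than $1/\tau$. Theorem 4.1 has no such restriction.

## A Gradient-Flow Dynamics and Shallow Estimates

Put $z=\sigma^{-m}\theta$, so that $\|z\|=\sigma$, and
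$$\Phi(\theta)=\tfrac12\beta^\top\Sigma\beta-\mathcal L(\theta)=\langle\Sigma\beta,\theta\rangle-\tfrac12\theta^\top\Sigma\theta .$$
We quote the following facts. Their proofs use the conservation of layer imbalance and no property of the task.

**Lemma A.1** (Watanabe et al., 2026, Lemmas A.1–A.3, Proposition A.4 and Corollary 4.2). *Gradient flow exists for all $t\ge0$, and the loss is nonincreasing. Suppose $\max_k\|W_k(0)\|_{\rm op}\le As$, and fix $c_0>0$. Whenever $\sigma\ge c_0s$,*
$$\theta'=\overline Kg,\qquad z'=-\Sigma z+\sigma^{-m}\Sigma\beta+f_K,$$
*where, with constants depending only on $L$, $A$ and $c_0$,*
$$\|W_k\|_{\rm op}\le C\sigma,\qquad cI\preceq\overline K\preceq CI,$$
$$\|\overline K-I-mP_\theta\|_{\rm op}\le Cs^2/\sigma^2,\qquad\|f_K\|\le Cs^2\sigma^{-L-1}\|g\|.$$

**Lemma A.2.** *The shallow model has the following properties.*

*(a) $\rho$ is strictly increasing, $\rho(\tau)/\tau$ is nonincreasing, and*
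$$\rho(\tau)^2\asymp\sum_i\beta_i^2\min\{\lambda_i\tau,1\}^2\le\tau\,\beta^\top\Sigma\beta.$$

*(b) $\|\nabla\mathcal L(\vartheta(\tau))\|\le\rho(\tau)/\tau$.*

*(c) $\rho(\tau)\le\|\theta\|+\tau\|\nabla\mathcal L(\theta)\|$ for every $\theta\in\mathbb R^d$.*

**Proof.** Part (a) holds because $1-e^{-x}$ is increasing, concave and comparable to $\min\{x,1\}$. Part (b) follows from $xe^{-x}\le1-e^{-x}$. For (c), write $\vartheta(\tau)=(I-e^{-\tau\Sigma})\theta+(I-e^{-\tau\Sigma})(\beta-\theta)$ and use $1-e^{-x}\le\min\{x,1\}$. ∎

## B Comparison under Vanishing Initialization

**Proof of Theorem 4.1.** Let $q=\langle\theta,g\rangle$. Equation (2) gives
$$(r^2)'=2Lq,\qquad z'=\sigma^{-m}g=-\Sigma z+\sigma^{-m}\Sigma\beta.$$
Apply variation of constants from a time $\tau_0>0$ and let $\tau_0\downarrow0$. Since $z(\tau_0)\to0$ and $\beta\neq0$, monotone convergence shows that $\sigma^{-m}$ is integrable at zero. For fixed $\tau>0$ we obtain
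$$\theta_i(\tau)=\beta_i\phi(\lambda_i),\qquad\phi(\lambda)=\int_0^\tau\lambda e^{-\lambda(\tau-v)}\kappa(v)\,dv>0,\qquad\kappa(v)=\frac{\sigma(\tau)^m}{\sigma(v)^m}.$$
Equivalently,
$$1-\phi(\lambda)=e^{-\lambda\tau}\bigl(1-H(\lambda)\bigr),\qquad H(\lambda)=\int_0^\tau\lambda e^{\lambda v}\bigl(\kappa(v)-1\bigr)\,dv.\tag{4}$$

**Step 1: The norm increases.** Suppose $q>0$ on $(0,\tau)$. Then $\kappa$ is decreasing and exceeds $1$ on that interval. Thus $H$ is convex and increases strictly from $0$ to $\infty$ on $[0,\infty)$. Let $\Lambda>0$ solve $H(\Lambda)=1$.

By (4), the product $\theta_ig_i=\lambda_i\beta_i^2\phi(\lambda_i)(1-\phi(\lambda_i))$ is nonnegative for $\lambda_i\le\Lambda$ and nonpositive otherwise. Hence, for every nonincreasing function $\psi$ on $(0,\infty)$,
$$\sum_i\psi(\lambda_i)\,\theta_ig_i\ge\psi(\Lambda)\,q(\tau).\tag{5}$$

For small $\tau$ we have $q>0$, because $0<\theta_i/\beta_i<1$ whenever $\beta_i\ne0$. Suppose $q$ has a first zero $\tau>0$. There $\theta'=g$, and (5) with $\psi(\lambda)=-\lambda$ gives
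$$q'=\|g\|^2-\sum_i\lambda_i\theta_ig_i\ge\|g\|^2 .$$
The right side is positive, since by uniqueness a nonconstant solution of (2) cannot reach the equilibrium $\beta$. This is impossible at a first zero. Thus $q>0$, and (5) holds, for all $\tau>0$.

**Step 2: Comparison with shallow time $\tau$.** Let $\phi_0(\lambda)=1-e^{-\lambda\tau}$. The ratio $\phi/\phi_0$ is the mean of $\kappa$ under the probability density on $(0,\tau)$ proportional to $e^{\lambda v}$. It is at least one, so $r(\tau)\ge\rho(\tau)$.

Its derivative in $\lambda$ is the covariance of $v$ and $\kappa(v)$ under that density, which is nonpositive. Therefore $\psi=1-\phi_0/\phi$ is nonnegative and nonincreasing. Convexity of $\mathcal L$ and (5) give
$$\ell(\tau)-\mathcal L(\tau)\ge\langle g,\theta-\vartheta(\tau)\rangle=\sum_i\psi(\lambda_i)\,\theta_ig_i\ge0 .$$

**Step 3: Comparison at equal norm.** Taking $\psi(\lambda)=1/\lambda$ in (5) gives $\langle\theta,\beta-\theta\rangle>0$, and hence $r<\|\beta\|$. We may therefore define $\nu=\nu(\tau)$ by $\rho(\nu)=r(\tau)$. Since $\rho'>0$, the function $\nu$ is continuously differentiable, and $\nu(0+)=0$.

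Let $\tilde\theta=\vartheta(\nu)$, and let $\tilde g,\tilde q$ be the values of $g,q$ at $\tilde\theta$. By (4),
$$e^{\lambda\tau}\bigl[\phi(\lambda)-(1-e^{-\lambda\nu})\bigr]=H(\lambda)+e^{-\lambda(\nu-\tau)}-1 .$$
The right side is convex, vanishes at zero and tends to infinity. Hence there is $\tilde\Lambda\ge0$ such that $\theta_i^2-\tilde\theta_i^2$ is nonpositive for $\lambda_i\le\tilde\Lambda$ and nonnegative otherwise. These differences sum to zero. For every nonincreasing $\psi$ on $[0,\infty)$, it follows that
$$\sum_i\psi(\lambda_i)(\theta_i^2-\tilde\theta_i^2)\le0.\tag{6}$$

First take $\psi(\lambda)=\lambda/(e^{\lambda\nu}-1)>0$, for which $\tilde g_i=\psi(\lambda_i)\tilde\theta_i$. By convexity,
$$\ell(\nu)-\mathcal L(\tau)\le\langle\tilde g,\theta-\tilde\theta\rangle\le\tfrac12\sum_i\psi(\lambda_i)(\theta_i^2-\tilde\theta_i^2)\le0.\tag{7}$$
Next take $\psi(\lambda)=-\lambda$, which gives $\theta^\top\Sigma\theta\ge\tilde\theta^\top\Sigma\tilde\theta$. Since $q=\Phi(\theta)-\frac12\theta^\top\Sigma\theta$, these two inequalities imply $q\le\tilde q$.

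**Step 4: Comparison with shallow time $L\tau$.** Differentiating $\rho(\nu)^2=r^2$ gives $2\tilde q\,\nu'=2Lq$. Thus $\nu'\le L$ and $\nu\le L\tau$. We conclude that $r(\tau)\le\rho(L\tau)$ and, by (7), that $\mathcal L(\tau)\ge\ell(\nu)\ge\ell(L\tau)$. ∎

**Proof of Corollary 4.2.** By Theorem 4.1, the loss reaches $\epsilon$ at a value of $\tau$ in $[T_1(\epsilon)/L,\,T_1(\epsilon)]$. Integrating $dt/d\tau=r^{-2m/L}$ and using $\rho(\tau)\le r(\tau)\le\rho(L\tau)$ proves the first claim.

The lower bound in the second claim follows from $\rho(v)^2\lesssim v$. For the upper bound, let $T=T_1(2\epsilon)$ and $\chi=\rho(T)/T$. Lemma A.2(a,b) gives
$$\epsilon=\int_T^{T_1(\epsilon)}\|\nabla\mathcal L(\vartheta(v))\|^2\,dv\le\chi^2\,T_1(\epsilon).$$
On $[1,T]$ we have $\rho(v)\ge\max\{\rho(1),\chi v\}\gtrsim1+\chi v$, because $\rho(1)\gtrsim\|\Sigma\beta\|$. As $2m/L>1$, the first claim gives $\bar T_L(2\epsilon)\lesssim1/\chi$. ∎

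## C Comparison under Random Initialization

**Proof of Theorem 4.3.** Write $\bar r(\tau)=\max_{v\le\tau}r(v)$.

**Step 1: The predictor stays away from the origin.** Monotonicity of the loss gives $\|g\|\le C$. As long as $r\ge r(0)/2$, Lemma A.1 applies and $\|\theta(\tau)-\theta(0)\|\le C\tau$. Require $\eta\le1/(4A^{3/2})$, so that $\|g(0)\|\ge3/(4A)$. By continuity there is then a constant $\delta_0>0$, independent of $\eta$, such that
$$r\ge r(0)/2,\qquad\|g\|\ge1/(2A)\qquad\text{on }[0,\delta_0s^L].$$
On this interval $\Phi$ increases by at least $cs^L$. Initially $\Phi\ge-(\sqrt A+1)\eta s^L$. Fix $\eta$ small enough that $\Phi\ge cs^L/2$ at the end of the interval.

This bound persists, and $\Phi(\theta)\le\|\Sigma\beta\|r\le Ar$. Hence
$$r\gtrsim s^L\quad\text{at all times}.\tag{8}$$
In particular, $\tau(t)\to\infty$, Lemma A.1 holds throughout, and $\mathcal L'\le-c\|g\|^2$.

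**Step 2: Fast modes.** For every $\theta_*\in\mathbb R^d$,
$$\mathcal L(\tau)-\mathcal L(\theta_*)\le C\,\frac{(\bar r(\tau)+\|\theta_*\|)^2}{\tau}.\tag{9}$$
To see this, suppose the left side is positive. Put $\Delta(v)=\mathcal L(v)-\mathcal L(\theta_*)$ and $b=\bar r(\tau)+\|\theta_*\|$. Convexity gives $0<\Delta\le b\|g\|$ on $[0,\tau]$. Thus $(1/\Delta)'\ge c/b^2$, which integrates to (9).

Applying (9) at time $\tau/2$ with $\theta_*=\theta(\tau)$ gives
$$\int_{\tau/2}^\tau\|g\|^2\,dv\le C\,\bar r(\tau)^2/\tau.\tag{10}$$
For $0<\delta\le1/2$, the Cauchy–Schwarz inequality then yields
$$\|\theta(\tau)-\theta(v)\|\le C\sqrt\delta\,\bar r(\tau)\qquad\text{for }(1-\delta)\tau\le v\le\tau.\tag{11}$$
By (10), some $v$ in this interval has $\|g(v)\|\le C\bar r(\tau)/(\tau\sqrt\delta)$. Also $\|P_{>\mu}(\beta-\theta(v))\|\le\|g(v)\|/\mu$. Taking $\delta=1/(\mu\tau)$ and using (11), we obtain
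$$\|P_{>\mu}(\beta-\theta(\tau))\|\le C\,\frac{\bar r(\tau)}{\sqrt{\mu\tau}}\qquad\text{whenever }\mu\tau\ge2.\tag{12}$$

**Step 3: Slow modes.** Fix $0\le\tau_0\le\tau$ and $\mu>0$. Put
$$P=P_{\le\mu},\qquad\omega=(W_L\cdots W_2)^\top,\qquad V=(W_1-W_1(\tau_0))P,\qquad u=V^\top\omega.$$
Then $W_1'=\sigma^{-2m}\omega g^\top$ and $P\theta=u+PW_1(\tau_0)^\top\omega$. Therefore
$$\tfrac12(\|V\|_{\rm F}^2)'=\sigma^{-2m}\Bigl[\langle u,P\Sigma\beta\rangle-\langle u,\Sigma u\rangle-\langle u,\Sigma PW_1(\tau_0)^\top\omega\rangle\Bigr].$$
The middle term is nonpositive. Lemma A.1 gives $\|\omega\|\le C\sigma^m$ and $\|W_1(\tau_0)\|_{\rm op}\le C\sigma(\tau_0)$, so
$$\tfrac12(\|V\|_{\rm F}^2)'\le C\|V\|_{\rm F}\bigl[\sigma^{-m}\|P\Sigma\beta\|+\mu\,\sigma(\tau_0)\bigr].$$
Integrating from $V(\tau_0)=0$ and substituting into the formula for $P\theta$ gives
$$\|P_{\le\mu}\theta(\tau)\|\le C\sigma(\tau)^m\Bigl[(1+\mu\tau)\,\sigma(\tau_0)+\|P_{\le\mu}\Sigma\beta\|\int_{\tau_0}^\tau\sigma^{-m}\,dv\Bigr].\tag{13}$$

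**Step 4: Upper bound for the norm.** Since $\rho$ increases and $r(0)\lesssim s^L$, it suffices to treat times $\tau>0$ with $r(\tau)=\bar r(\tau)$. Take $\mu=M/\tau$, with a constant $M\ge2$ so large that the right side of (12) is at most $r(\tau)/4$. Then choose $\gamma\in(0,1)$ with $C(1+M)\gamma\le1/4$, where $C$ is the constant in (13).

If $\sigma(0)\ge\gamma\sigma(\tau)$, then $r(\tau)\lesssim s^L$. Otherwise we restart at a last crossing time, as in Proposition D.2 of Watanabe et al. (2026). Let $\tau_0<\tau$ be the last time at which $\sigma=\gamma\sigma(\tau)$. Then $\sigma\ge\gamma\sigma(\tau)$ on $[\tau_0,\tau]$, so (12) and (13) give
$$r(\tau)\le\|P_{>\mu}\beta\|+\tfrac12r(\tau)+C\gamma^{-m}\tau\|P_{\le\mu}\Sigma\beta\| .$$
The first and last terms are $O(\rho(\tau))$ by Lemma A.2(a). Thus, at all times,
$$\bar r(\tau)\lesssim s^L+\rho(\tau).\tag{14}$$

**Step 5: Lower bound for the norm.** Let $G(v)=\rho(v)^2/v$, and consider the ridge objective
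$$F(v)=\min_{\theta_*}\Bigl\{\mathcal L(\theta_*)+\frac{\|\theta_*\|^2}{2v}\Bigr\}=\frac12\sum_i\frac{\lambda_i\beta_i^2}{1+\lambda_iv}.$$
Its minimizer has coordinates $\beta_i\lambda_iv/(1+\lambda_iv)$, and hence norm comparable to $\rho(v)$. Differentiation gives $-vF'(v)\asymp G(v)$.

Suppose $r(\tau)\le\zeta\rho(\tau)$. We derive a contradiction by choosing first a large constant $N>2$ and then a small $\zeta\le1/4$. For $\zeta$ small in terms of $N$, (8) gives $s^L\le\rho(\tau)/N\le\rho(\tau/N)$. By (14), $\bar r(v)\le C\rho(v)$ for $v\ge\tau/N$. This constant, and $c_1,C_1,C_2$ below, do not depend on $N$ or $\zeta$.

By (11), there is a constant $\delta\in(0,1/2]$ such that $r\le\rho(\tau)/2$ on $[(1-\delta)\tau,\tau]$. Lemma A.2(c) gives $\|g\|\ge\rho(\tau)/(2\tau)$ on this interval. Hence $\mathcal L(\tau/2)-\mathcal L(\tau)\ge c_1G(\tau)$.

For $\tau/N\le v\le\tau/2$, combine this with the definition of $F$ and with (9) applied to the ridge minimizer:
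$$F(\tau/N)-\tfrac12N\zeta^2G(\tau)\le\mathcal L(\tau)\le\mathcal L(v)-c_1G(\tau)\le F(v)+C_1G(v)-c_1G(\tau).$$
Require $N\zeta^2\le c_1$, and put $Y(v)=F(\tau/N)-F(v)+\frac12c_1G(\tau)$. Then
$$Y(v)\le C_1G(v)\le C_2\,vY'(v).$$
Integrating over $[\tau/N,\tau/2]$ gives
$$\tfrac12c_1G(\tau)\,(N/2)^{1/C_2}\le Y(\tau/2)\le C_1G(\tau/2)\le2C_1G(\tau).$$
This is false for large $N$. Therefore $r\gtrsim\rho$, which with (8) and (14) proves the norm estimate. The formula for $t(\tau)$ follows from (1).

**Step 6: The loss.** Inequality (9) with $\theta_*=\vartheta(\tau)$ bounds $\mathcal L(\tau)-\ell(\tau)$ from above. Convexity and Lemma A.2(b) give $\ell(\tau)-\mathcal L(\tau)\le(\rho/\tau)(r+\rho)$. Both bounds are $O((s^L+\rho)^2/\tau)$. ∎

**Corollary C.1.** *Let $W_k(0)=sU_k$, where the fixed task and matrices $U_k$ satisfy Assumption 3.1 at scale one. Every sequence $s\to0$ has a subsequence along which $\theta(\tau)$ converges locally uniformly to a vanishing-initialization trajectory.*

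**Proof.** Assumption 3.1 holds for every $s\le1$, and $\|\theta'\|\le C$. The Arzelà–Ascoli theorem gives a limit starting at zero. By Theorem 4.3, its norm is at least $c\rho(\tau)$. On compact subsets of $(0,\infty)$, Lemma A.1 then gives $\overline K-I-mP_\theta\to0$ uniformly. Passing to the limit in the integrated equation proves (2). ∎

## D Training-Time Scaling for Difficult Tasks

**Proof of the upper bound in Theorem 5.1.** Lemma A.2(a) and the source condition give
$$\ell(\tau)+\frac{\rho(\tau)^2}\tau\lesssim\sum_i\lambda_i\beta_i^2\min\Bigl\{1,\frac1{\lambda_i\tau}\Bigr\}=\frac2\tau\int_{1/\tau}^\infty\frac{Q(\mu)}{\mu^2}\,d\mu\lesssim\tau^{-p}.$$
By Theorem 4.3,
$$\mathcal L(\tau)\lesssim\tau^{-p},\qquad r(\tau)^2\lesssim\tau^{1-p}\qquad(\tau\ge1).\tag{15}$$

We may assume that the initial loss exceeds $\epsilon$. Let $\tau$ be the first time with $\mathcal L(\tau)=\epsilon$, so that $\tau\lesssim\epsilon^{-1/p}$. Put $\chi=(1+\rho(\tau))/\tau$, and choose $\mu$ with $A\mu^p=\epsilon/2$. Split $\ell(\tau)$ at the eigenvalue $\mu$. Lemma A.2(b) and Theorem 4.3 give
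$$\epsilon\le\ell(\tau)+C\chi^2\tau\le Q(\mu)+\frac{\chi^2}{2\mu}+C\chi^2\tau\le\frac\epsilon2+C\chi^2\epsilon^{-1/p}.$$
Hence $\chi\gtrsim\epsilon^{(1+p)/(2p)}$.

By Lemma A.2(a), $1+\rho(v)\ge\max\{1,\chi v\}$ for $v\le\tau$, and $1\le\chi\tau\lesssim\epsilon^{-1/p}$. Theorem 4.3 and (3) with $R=1$ complete the proof. ∎

**Proof of Theorem 5.2.** These tasks satisfy $Q(\mu)\lesssim\mu^p$ and part 1 of Assumption 3.1, uniformly in $n$, $N$ and $d$. Thus (15) applies.

**Step 1: The time $\tau$ at which the loss reaches $\epsilon$.** Let $M$ be a positive integer with $d\ge2MN$. Keep only the coordinates $MN\le i\le2MN$ in the loss. The triangle inequality and (15) give
$$\sqrt{2\mathcal L(N^a)}\ge c(MN)^{-ap/2}-(MN)^{-a/2}\,r(N^a)\ge N^{-ap/2}\bigl(cM^{-ap/2}-CM^{-a/2}\bigr),$$
with $c,C$ independent of $M$. Since $p<1$, we can fix $M$ and $c_*$ so that $\mathcal L(N^a)>c_*N^{-ap}$. By (15), the loss therefore reaches $\epsilon$ at some $\tau\in[N^a,CN^a]$.

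**Step 2: Conversion to training time.** Put $R=n^{a(1-p)/2}$ and $\chi=N^{-a(1+p)/2}$. Then
$$\sum_{i\le n}\beta_i^2\asymp R^2,\qquad\sum_{i\ge N}\lambda_i^2\beta_i^2\asymp\chi^2,\qquad\frac{\chi N^a}R=(N/n)^{a(1-p)/2}\ge1 .$$
Lemma A.2(a) gives $1+\rho(v)\lesssim R+\chi v$ for all $v$. The lower bound now follows from Theorem 4.3 and (3).

The same lemma gives $\rho(v)\gtrsim R+\chi v$ on $[n^a,CN^a]$, so (3) bounds the training time spent on that interval as required. On $[0,n^a]$ we have $1+\rho(v)\gtrsim v^{(1-p)/2}$. This interval contributes $O(n^aR^{-2m/L})$, which is $O(R^{-(1-2/L)}/\chi)$ because $n^a\le R/\chi$. ∎

**Proof of sharpness in Theorem 5.1.** Apply Theorem 5.2 with $n=1$ and the largest $N$ such that $c_*N^{-ap}\ge\epsilon$. Then $N^a\asymp\epsilon^{-1/p}$, and $T_L$ is nonincreasing in $\epsilon$. ∎

## E Plateau Lengths for Polynomial Features

**Proof of Theorem 6.1.** Since $\|\Sigma\beta\|\ge y_0$, $\operatorname{tr}\Sigma\le e$ and $d>D$, Assumption 3.1 holds for a fixed $A$ with probability tending to one. It suffices to prove the claims along any sequence $D\to\infty$ of networks satisfying it. Put
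$$R_j=y_jD^{k_j/2},\qquad\chi_j=y_jD^{-k_j/2},\qquad\tau_j=\tau(t_j).$$
Then $\rho(\tau)^2=\sum_jR_j^2(1-e^{-\tau D^{-k_j}})^2$.

**Step 1: Orders of magnitude.** For $j\ge1$, fixed $u>0$ and $\tau=uD^{k_j}$,
$$\ell(\tau)\to E_j+\tfrac12y_j^2e^{-2u},\qquad\frac{(1+\rho(\tau))^2}\tau\to y_j^2\,\frac{(1-e^{-u})^2}u .$$
The second limit tends to zero both as $u\to0$ and as $u\to\infty$. By Theorem 4.3, for large $D$ the loss exceeds $\epsilon_j$ at a small fixed $u$ and is below $\epsilon_j$ at a large fixed $u$. Hence $\tau_j\asymp D^{k_j}$.

It follows that $r(\tau)\asymp R_{j-1}+\chi_j\tau$ on $[\tau_{j-1},\tau_j]$. Define
$$\tau_*=R_{j-1}/\chi_j,\qquad\sigma_*=R_{j-1}^{1/L},\qquad h_D(u)=\sigma(u\tau_*)/\sigma_* .$$
Then
$$t_j-t_{j-1}=\frac{D^{e_j}}{y_j\,y_{j-1}^{1-2/L}}\int_{\tau_{j-1}/\tau_*}^{\tau_j/\tau_*}h_D(u)^{-2m}\,du,\tag{16}$$
and $h_D(u)^L\asymp1+u$ on the range of integration. The lower limit tends to zero, and the upper limit is comparable to $D^{(k_j-k_{j-1})/2}$. This proves the first claim.

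**Step 2: The limiting equation.** Let $L\ge3$ and $j\ge2$, so that $\sigma_*$ grows as a positive power of $D$. By (11), the functions $h_D$ are equicontinuous on compact subsets of $(0,\infty)$. Pass to a subsequence along which they converge locally uniformly to a function $h$. Then $h^L\asymp1+u$.

Take $\mu=(\log D)/\tau_*$. For large $D$ it lies strictly between $D^{-k_j}$ and $D^{-k_{j-1}}$, so
$$\|P_{>\mu}\beta\|\sim R_{j-1},\qquad\|P_{\le\mu}\Sigma\beta\|\sim\chi_j .$$
Fix $u>0$. By (12), $\|P_{>\mu}\theta(u\tau_*)\|\sim R_{j-1}$. Equivalently,
$$\|P_{>\mu}z(u\tau_*)\|/\sigma_*\to h(u)^{-m}.\tag{17}$$

For the slow modes, fix $0<\delta<\min\{1,u\}$. Apply variation of constants to the equation for $P_{\le\mu}z$ in Lemma A.1, on the interval $[\delta\tau_*,u\tau_*]$. There are three terms.

*The initial term.* Theorem 4.3 and Lemma A.2(a) give $r(v)\gtrsim(v/\tau)\,r(\tau)$ for $v\le\tau$. Hence $\int_0^\tau\sigma^{-m}dv\lesssim\tau\sigma(\tau)^{-m}$. Inequality (13) with $\tau_0=0$ now gives
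$$\|P_{\le\mu}z(\delta\tau_*)\|\le C\log D+C\delta\sigma_*$$
for large $D$, with $C$ independent of $\delta$.

*The term containing $f_K$.* By (10) and the Cauchy–Schwarz inequality, $\int_{\tau/2}^\tau\|g\|\,dv\lesssim r(\tau)$. A bounded number of such intervals covers $[\delta\tau_*,u\tau_*]$. Lemma A.1 therefore bounds this term by $C_{\delta,u}\,\sigma_*^{-1}$.

*The term containing $\beta$.* The vector $P_{\le\mu}\Sigma\beta$ is supported on eigenvalues at most $D^{-k_j}=o(1/\tau_*)$. The exponential factors thus tend to one uniformly. Since $\chi_j\tau_*\sigma_*^{-m}=\sigma_*$, this term has norm $\sigma_*\bigl(\int_\delta^uh^{-m}dv+o(1)\bigr)$.

Letting $D\to\infty$ and then $\delta\to0$ gives
$$\|P_{\le\mu}z(u\tau_*)\|/\sigma_*\to Z(u):=\int_0^uh(v)^{-m}\,dv .$$
Together with (17) and $\|z\|=\sigma$, this proves
$$h^2=h^{-2m}+Z^2.\tag{18}$$

**Step 3: Evaluation of the constant.** Since $h^L\asymp1+u$, the function $Z$ increases from $0$ to $\infty$. By (18), $h$ increases from $1$ to $\infty$ and $Z=h\sqrt{1-h^{-2L}}$. We integrate by parts, where the boundary terms vanish because $m\ge2$, and then substitute $x=h^{-2L}$:
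$$\begin{aligned}\int_0^\infty h^{-2m}\,du&=\int_0^\infty h^{-m}\,dZ=m\int_1^\infty h^{-m}\sqrt{1-h^{-2L}}\,dh\\&=\frac m{2L}\,\mathrm B\Bigl(\frac12-\frac1L,\frac32\Bigr)=\frac14\,\mathrm B\Bigl(\frac12-\frac1L,\frac12\Bigr).\end{aligned}$$
The integrand in (16) is dominated by the integrable function $C(1+u)^{-2m/L}$. The integral in (16) therefore converges to this value along the subsequence. Every subsequence has a further subsequence with the same limit, so the full sequence converges. ∎
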